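\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sph}{\mathbb S^2}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Aliasing and Recovery of Random Sparse Signals for Every Sufficiently Fine Sampling Pattern on the Sphere and the Rotation Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
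\maketitle

\begin{abstract}
This paper asks which deterministic sampling patterns on the sphere and the rotation group can be used for compressed sensing. For random sparse signals, it turns out to be enough that the pattern leaves no large hole. Let $N$ be the number of spherical harmonics or Wigner D-functions of degree less than $B$. Suppose that the covering radius of the pattern is at most $B^{-3/4}$ divided by a fixed power of $\log B$, which takes $N^{3/4}$ points up to logarithms. We prove that, after preconditioning with Voronoi weights, all but $o(N)$ columns of the sensing matrix have norm $1+o(1)$ and inner product $o(1)$ with every other column. Nothing else is assumed about the points. The analogous statement for Fourier series is false.

Two consequences follow for signals with random support, uniform phases, i.i.d.\ magnitudes of finite variance and expected sparsity $\log^2N\le s=o(N)$. First, basis pursuit has vanishing relative $\ell_1$-error for every such pattern that also meets each ball of measure $c/(s\log(N/s))$. Second, all evenly spread patterns of $N^{3/4+\eta}\le m=o(N)$ points, including the Fibonacci and HEALPix patterns, have the same sharp threshold $m\sim s\log(N/s)$ for recovery in this sense. This is the leading term of the threshold for complex Gaussian matrices.
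\end{abstract}

\section{Introduction}

A band-limited function with few non-zero Fourier coefficients can be recovered from far fewer samples than the sampling theorem requires, but the position of the samples matters. On a torus, a regular grid at half the Nyquist rate makes every frequency indistinguishable from another one. Compressed sensing avoids this aliasing by drawing the points at random or by constructing them with care \cite{FR}.

The same policy has been followed on the sphere $\Sph$ and the rotation group $\SO$. Random points are inconvenient there in applications such as antenna measurements. Bangun, Behboodi and Mathar \cite{BBM} therefore studied deterministic patterns. They showed that symmetric choices of the azimuth can produce two parallel columns in the sensing matrix, and they designed patterns by minimizing the mutual coherence. In their experiments these designs have about the same phase transition as random patterns. They left open the problem of proving recovery guarantees for deterministic patterns without the Restricted Isometry Property (RIP). Their experiments on the sphere also show something that the coherence does not explain: at small sampling ratios, the spiral, Fibonacci and Hammersley patterns do almost as well as the optimized ones.

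We show that this behavior has a geometric cause. On a torus, the product of one character with the conjugate of another depends only on the difference of the frequencies. A single resonance of the pattern therefore aliases all columns at once. On $\Sph$ and $\SO$, the local frequency of a basis function varies with the elevation. Products belonging to different pairs of basis functions are then mostly close to orthogonal, and one point set can resonate with only a few of them. We make this precise for an arbitrary point set of small covering radius.

\subsection{Related Works}

For random patterns, the RIP gives recovery of all $s$-sparse spherical harmonic expansions from $sN^{1/4}$ samples \cite{RW} and from $sN^{1/6}$ samples \cite{BDWZ}, up to logarithms. The latter count also suffices on $\SO$ \cite{BBM}, and random subsets of a grid are treated in \cite{VYW}. These guarantees are uniform over the signal. Ours concern random signals and hold for every pattern in a geometric class. Work on deterministic patterns has concentrated on bounding or numerically minimizing the coherence of particular families \cite{BBM,BBM2,BC}. We know of no earlier guarantee below the Nyquist rate that depends only on the covering radius.

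Tropp \cite{Tr1,Tr2} and Cand\`es and Plan \cite{CP} showed that small coherence and a small operator norm imply recovery of random sparse vectors. For Gaussian matrices the exact phase transition is known \cite{DT}. In the complex case it behaves like $m\sim s\log(N/s)$ as $m/N\to0$ \cite[Theorem III.6]{MAYB}. The Gaussian transition was observed for several deterministic matrices in \cite{MJGD}, and universality theorems for such matrices are proved in \cite{DSL,Proj}. All these theorems on deterministic matrices assume some form of incoherence. Here the main task is to establish it, and it may fail for some of the columns.

The tools are classical. The coherence analysis combines Hal\'asz's method for large values and Gallagher's proof of the large sieve \cite{Mo} with van der Corput's lemma \cite{St}. The use of Wigner 3j symbols for these sensing matrices comes from \cite{BBM}, and the average $L^4$-norm of spherical harmonics was estimated in \cite{SZ}. The recovery proof passes from sparse to general vectors by Maurey's empirical method, in the spirit of \cite{Ol}.

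\subsection{Summary of Contributions}

Let $D$ be the dimension of the manifold, so that $N\asymp B^D$, and let $h\ge1/B$ be an upper bound for the covering radius. The Nyquist rate corresponds to $h\asymp1/B$.

\begin{itemize}
\item In Section \ref{sec:coh} we prove the main result. If $h\le B^{-3/4-\eta}$, then all but a fraction $N^{-c\eta}$ of the columns of the preconditioned sensing matrix have inner product at most $N^{-c\eta}$ with every other column. Thus the parallel columns found in \cite{BBM} are rare for every pattern of this fineness.

\item In Section \ref{sec:rec} we deduce a recovery guarantee for random signals with $\log^2N\le s=o(N)$. If $h\le B^{-3/4}(\log B)^{-C}$ and $s\log(N/s)\le ch^{-D}$, basis pursuit has vanishing relative $\ell_1$-error, also under small noise. If $s\log N\le ch^{-D}$, it is exact for noiseless random signals that avoid a fixed set of $o(N)$ indices.

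\item In Section \ref{sec:phase} we determine the constant for separated patterns that admit equal weights, in the range $N^{3/4+\eta}\le m=o(N)$. For the same signals, the relative error vanishes if $m\ge(1+\eta)s\log(N/s)$ and stays bounded below if $m\le(1-\eta)s\log(N/s)$. Within this class, optimizing the pattern cannot change the leading term.
\end{itemize}

The results are asymptotic in $B$. We do not claim that the exponent $3/4$ is optimal.

\subsection{Notation}

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants are absolute in Section \ref{sec:coh} and Appendix \ref{app:basic}. Elsewhere they may depend on the fixed parameters of the statement. Limits are taken as $B\to\infty$, and w.h.p.\ means with probability tending to one. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the standard basis vectors are $e_j$, and $v_T$ is the restriction of $v$ to $T$. A dot denotes the derivative in $\theta$. Primes are labels and never derivatives.

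\section{Definitions and Backgrounds}

\subsection{Spherical Harmonics and Wigner D-functions}

Let $\mathcal M$ be $\Sph$ or $\SO$, of dimension $D=2$ or $3$, with invariant probability measure $\nu$. The distance on $\SO$ is the angle of the relative rotation. A point has an elevation $\theta\in[0,\pi]$ and periodic coordinates $\varphi$, where $\varphi=\phi$ on $\Sph$ and $\varphi=(\phi,\chi)$ on $\SO$. The elevation is $1$-Lipschitz and has density $\frac12\sin\theta$, and the gradient of $\varphi$ is $O(1/\sin\theta)$.

An index $j=(l,\kappa)$ consists of a degree $0\le l<B$ and orders $\kappa=(k,n)$ with $|k|,|n|\le l$. On $\Sph$ we set $n=0$ and identify $\kappa$ with $k$. There are $N\asymp B^D$ indices. In terms of the Wigner d-functions, put
\[
\psi_j=\sqrt{2l+1}\;\mathrm d_l^{k,n}(\cos\theta)\,e^{-\ii\kappa\cdot\varphi}
=\sqrt{\frac{2}{\sin\theta}}\;u_j(\theta)\,e^{-\ii\kappa\cdot\varphi}.
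\]
These functions are orthonormal in $L^2(\nu)$ and satisfy $|\psi_j|^2\le2B$. Up to signs, relabeling and a common factor, they are the spherical harmonics or the Wigner D-functions. Let $\lambda=l+\frac12$ and
\[
V_\kappa(\theta)=\frac{k^2+n^2-2kn\cos\theta}{\sin^2\theta}\ge0,
\qquad
q_j(y)=y^2-1+\frac{k^2+n^2-2kny}{\lambda^2}.
\]
The real function $u_j$ has unit norm in $L^2(0,\pi)$ and solves \cite[Chapter 4]{Ed}
\begin{equation}\label{eq:ode}
\ddot u_j+\Big(\xi_j^2+\frac1{4\sin^2\theta}\Big)u_j=0,
\qquad
\xi_j^2=\lambda^2-V_\kappa=-\frac{\lambda^2q_j(\cos\theta)}{\sin^2\theta}.
\end{equation}
Where $q_j(\cos\theta)<0$, the positive root $\xi_j(\theta)\le\lambda$ is the local frequency of $u_j$.

\subsection{Sampling Patterns and Sensing Matrices}

A sampling pattern is a set of points $t_1,\dots,t_m\in\mathcal M$. Its covering radius is the largest distance from a point of $\mathcal M$ to the pattern.

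\begin{definition}
Points $t_p$ with weights $w_p$ form a \emph{weighted pattern of mesh $h$} if $\mathcal M$ has a measurable partition into cells $R_p$ such that $\nu(R_p)=w_p$ and $R_p$ lies within distance $h$ of $t_p$.
\end{definition}

The Voronoi cells make every pattern of covering radius at most $h$ a weighted pattern of mesh $h$. Put $\mu=\sum_pw_p\delta_{t_p}$. The $\mu$-measure of a set is at most the $\nu$-measure of its $h$-neighborhood. Likewise, $|\int F\dd(\mu-\nu)|$ is at most the $\nu$-average of the oscillation of $F$ on balls of radius $h$. The preconditioned sensing matrix and its Gram matrix are
\[
A_{pj}=\sqrt{w_p}\,\psi_j(t_p),\qquad G=A^*A,\qquad
(G-I)_{jj'}=\int\overline{\psi_j}\,\psi_{j'}\dd(\mu-\nu).
\]
The following estimates are proved in Appendix \ref{app:basic}.

\begin{lemma}\label{lem:basic}
Every weighted pattern of mesh $h\in[B^{-1},B^{-1/2}]$ has the following properties.
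\begin{enumerate}
\item[(a)] $\|A\|^2\lesssim Nh^D$.
\item[(b)] $G_{jj}\lesssim1$ for every $j$.
\item[(c)] $\sum_j\int|\psi_j|^4\dd(\mu+\nu)\lesssim N\log B$.
\item[(d)] $\sum_j(G_{jj}-1)^2\lesssim Nh\log B$.
\item[(e)] If all weights equal $1/m$ and the points are $h_0$-separated with $h_0\ge1/B$, then $\|\frac mNAA^*-I\|\lesssim(Bh_0)^{-c}$ for an absolute constant $c>0$.
\end{enumerate}
\end{lemma}

In particular,
\begin{equation}\label{eq:row}
\|(G-I)e_j\|_2^2\le\|A\|^2G_{jj}+1\lesssim Nh^D.
\end{equation}

\subsection{Random Sparse Expansions and Basis Pursuit}\label{sec:model}

For $x\in\C^N$ let $f_x=\sum_jx_j\psi_j$. A \emph{random signal of sparsity $s$} is generated as follows. Each index belongs to the support $S$ with probability $\rho=s/N$. For $j\in S$ we set $x_j=r_j\omega_j$, where $\omega_j$ is uniform on the unit circle and $r_j>0$ has a fixed distribution with mean one and finite variance. All these choices are independent.

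Given samples $y_p$ with $|y_p-f_x(t_p)|\le\epsilon_0$, basis pursuit is the program
\begin{equation}\label{eq:BP}
x^\#\in\arg\min_{z\in\C^N}\|z\|_1\quad\text{subject to}\quad\max_p|f_z(t_p)-y_p|\le\epsilon_0.
\tag{BP}
\end{equation}
It does not use the weights. Every solution satisfies $\|x^\#\|_1\le\|x\|_1$ and $\|A(x^\#-x)\|_2\le2\epsilon_0$. We say that \eqref{eq:BP} \emph{succeeds} if $\|x^\#-x\|_1/\|x\|_1\to0$ in probability, uniformly over the solutions and the admissible noise. Since $\|f_x\|_{L^2}\asymp\sqrt s$ w.h.p., the condition $\epsilon_0=o(\sqrt s)$ used below means that the signal-to-noise ratio tends to infinity.

\section{Coherence Analysis for Arbitrary Sampling Patterns}\label{sec:coh}

How many columns can a pattern alias? The next theorem shows that the covering radius alone limits their number.

\begin{theorem}\label{thm:alias}
There are absolute constants $B_0,C_0$ with the following property. Let $B\ge B_0$ and $0<\epsilon\le1/\log B$. Consider any weighted pattern on $\Sph$ or $\SO$ of mesh $h$, where
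\[
B^{-1}\le h\le\epsilon^{C_0}B^{-3/4}.
\]
Then there is a set $J$ of at least $(1-\epsilon)N$ indices such that
\[
|(G-I)_{jj'}|\le\epsilon\qquad\text{for every }j\in J\text{ and every index }j'.
\]
\end{theorem}

\begin{remark}\label{rem:twin}
An exceptional set is necessary. Take an equiangular grid on $\Sph$ with $n_\phi\asymp1/h$ azimuths, where $n_\phi\le B/2$. As observed in \cite[Theorem 4]{BBM}, the columns $(l,k)$ and $(l,-k)$ agree up to sign whenever $n_\phi$ divides $2k$. This concerns a fraction $\gtrsim h$ of the indices. For Fourier series on a torus, a grid of the same spacing gives a twin to every column.
\end{remark}

The proof occupies the rest of this section. Put $\tau=\epsilon^2$. We write $X\lessapprox Y$ if $X\le\tau^{-C}Y$ for an absolute constant $C$ that does not depend on $C_0$, and $X\approx Y$ if also $Y\lessapprox X$. This notation absorbs constants and powers of $\log B$. The hypothesis gives $B^{-1/4}\le\tau^{C_0/2}$, and $C_0$ is chosen last.

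Call $j$ \emph{bad} if $|(G-I)_{jj'}|>\tau$ for some $j'$, possibly equal to $j$. Choose one such $j'=(l',\kappa')$ and call it the \emph{partner} of $j$. It suffices to show that there are $O(\tau N)$ bad indices.

\subsection{From Aliases to Resonances}

After discarding $O(\tau N)$ bad indices, we may assume that
\begin{equation}\label{eq:typical}
|k+n|\ge\tau B,\qquad|k-n|\ge\tau B,\qquad
\int|\psi_j|^4\dd(\mu+\nu)\le\tau^{-2},\qquad\lambda'\ge B^{1/2}.
\end{equation}
For the first two conditions this is a direct count, and for the third it follows from Lemma \ref{lem:basic}(c). By \eqref{eq:row}, the last condition fails for at most $O(B^{D/2}\tau^{-2}Nh^D)\le\tau N$ indices. Note that \eqref{eq:typical} implies $\lambda\approx B$.

For a pair $(j,j')$ write
\[
a=\kappa'-\kappa,\qquad q_{j'}(y)-q_j(y)=d_1y+d_0,\qquad\gamma=|d_0|+|d_1|\lesssim1.
\]
The Wronskian $W=q_j\,\partial_yq_{j'}-q_{j'}\,\partial_yq_j$ equals $-d_1y^2-2d_0y$ plus a constant. Divide $[0,\pi]$ into equal intervals of length $\ell\asymp\tau^{12}$. Call such an interval $\mathcal I$ \emph{regular} for the pair if, on the concentric interval of twice the length,
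\begin{equation}\label{eq:regular}
\sin\theta\ge\ell,\qquad|q_j(\cos\theta)|\ge\ell^4,\qquad|q_{j'}(\cos\theta)|\ge\ell^4,\qquad|W(\cos\theta)|\ge\ell^4\gamma.
\end{equation}
If a polynomial of degree at most two has a coefficient of modulus $\gtrsim1$, the part of $[-1,1]$ where its modulus is below $\ell^4$ consists of at most two intervals of length $O(\ell^2)$. Their preimages under the cosine have length $O(\ell)$. Hence only $O(1)$ intervals are irregular.

Given $\mathcal I$, define a linear functional on functions $F$ of the elevation by
\[
\mathcal T_a(F)=\int_{\theta\in\mathcal I}F(\theta)\,e^{-\ii a\cdot\varphi}\dd(\mu-\nu).
\]
We abbreviate $\xi=\xi_j$ and $\xi'=\xi_{j'}$.

\begin{lemma}\label{lem:res}
For every bad index satisfying \eqref{eq:typical} there are a regular interval $\mathcal I$ on which $q_j,q_{j'}<0$, an amplitude $b$ with $\|b\|_{C^2(\mathcal I)}\lessapprox1$, and a real phase $\Phi$ with
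\[
\dot\Phi=\pm(\xi-\iota\xi'),\qquad\iota\in\{-1,1\},
\]
such that $|\mathcal T_a(be^{\ii\Phi})|\gtrapprox1$. Moreover,
\begin{equation}\label{eq:high}
|a|+\sup_{\mathcal I}|\dot\Phi|\ge2\Lambda_0
\end{equation}
for a number $\Lambda_0\approx1/h$ that does not depend on $j$.
\end{lemma}

\begin{proof}
The irregular intervals carry $(\mu+\nu)$-measure $O(\ell)$. By H\"older's inequality, \eqref{eq:typical} and Lemma \ref{lem:basic}(b), they contribute $O(\tau^{-1/2}\ell^{1/4})\le\tau/2$ to $(G-I)_{jj'}$. Some regular interval therefore satisfies
\begin{equation}\label{eq:piece}
|\mathcal T_a(u_ju_{j'}/\sin\theta)|\gtrsim\tau\ell.
\end{equation}

If $q_j>0$ there, then \eqref{eq:ode} and \eqref{eq:regular} give $\partial_\theta^2(u_j^2)\gtrapprox\lambda^2u_j^2$ on the doubled interval. Comparison with a hyperbolic cosine and $\int u_j^2\le1$ yield $|u_j|\lessapprox\lambda^{-1}$ on $\mathcal I$.

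If $q_j<0$, then $\xi/\lambda\approx1$ and its first two derivatives are $\lessapprox1$. The Liouville--Green functions $(\xi/\lambda)^{-1/2}\exp(\pm\ii\int\xi)$ solve an equation whose potential differs from that of \eqref{eq:ode} by $\lessapprox1$, and their Wronskian has modulus $2\lambda$. Variation of constants gives, on $\mathcal I$,
\[
\Big|u_j-\sum_\pm c_\pm(\xi/\lambda)^{-1/2}e^{\pm\ii\int\xi}\Big|\lessapprox\frac{|c_+|+|c_-|}{\lambda}.
\]
The two oscillating terms are nearly orthogonal on $\mathcal I$, so $\int u_j^2\le1$ forces $|c_\pm|\lessapprox1$.

The same statements hold for $j'$. All error terms are $\lessapprox B^{-1/2}$, which is negligible in \eqref{eq:piece}. Hence $q_j,q_{j'}<0$, and one of the four products of main terms satisfies the first claim, with $b=(\xi\xi'/\lambda\lambda')^{-1/2}/\sin\theta$.

Finally, on a ball of radius $h$ inside the band $\theta\in\mathcal I$, the oscillation of $be^{\ii\Phi}e^{-\ii a\cdot\varphi}$ is $\lessapprox h(1+|a|+\sup|\dot\Phi|)$. The $h$-neighborhood of the boundary of the band has measure $O(h)$. Thus $1\lessapprox h(1+|a|+\sup|\dot\Phi|)$, which gives \eqref{eq:high}.
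\end{proof}

The \emph{type} of a bad index consists of the interval $\mathcal I$, the two signs in $\dot\Phi$, the sign of $W$ on $\mathcal I$, and the integer $\lfloor\log_2\lambda'\rfloor$. There are $\lessapprox1$ types, and we fix one of them from now on.

\subsection{A Large Sieve Inequality}

Put $\|F\|_B^2=\int_{\mathcal I}(|F|^2+B^{-2}|\dot F|^2)\dd\theta$. Let $K_a$ be the least constant with $|\mathcal T_a(F)|^2\le K_a\|F\|_B^2$ for all $F$. The next lemma is the only further information about the pattern that we use.

\begin{lemma}\label{lem:sieve}
For every $a_0\in\mathbb Z^{D-1}$ and $\Lambda\ge1$,
\[
\sum_{|a-a_0|\le\Lambda}K_a\lessapprox Bh\,(1+\Lambda h)^{D-1}.
\]
In particular, $K_a\lessapprox Bh$.
\end{lemma}

\begin{proof}
Choose $F_a$ with $\mathcal T_a(F_a)=\|F_a\|_B^2=K_a$, and let $F=\sum_{|a-a_0|\le\Lambda}F_a(\theta)e^{-\ii(a-a_0)\cdot\varphi}$. By the Cauchy--Schwarz inequality,
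\[
\Big(\sum K_a\Big)^2\le2\int_{\theta\in\mathcal I}|F|^2\dd(\mu+\nu).
\]
Tile the band by boxes of side $\asymp1/B$ in $\theta$ and $\asymp1/\Lambda$ in each coordinate of $\varphi$. Each box has $(\mu+\nu)$-measure $\lessapprox h(h+1/\Lambda)^{D-1}$. On an interval of length $\delta$ we have $\sup|g|^2\lesssim\delta^{-1}\int|g|^2+\delta\int|\partial g|^2$. Applying this in each variable and then using Parseval's identity gives
\[
\sum_{\text{boxes}}\sup|F|^2\lesssim B\Lambda^{D-1}\sum\|F_a\|_B^2=B\Lambda^{D-1}\sum K_a.
\]
The three estimates together prove the lemma.
\end{proof}

\subsection{Transversality of the Local Frequencies}

Fix $\kappa$ and $a$, and hence $\kappa'$. Let $\mathcal L(\kappa,a)$ be the set of degrees $l$ such that $(l,\kappa)$ is a bad index of the chosen type whose partner has orders $\kappa+a$. Put
\[
\varrho=|\kappa'|/|\kappa|,\qquad\gamma_*=|1-\iota\varrho|\lessapprox1.
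\]
We have $q_j(0)+1=|\kappa|^2/\lambda^2\gtrapprox1$, and the same identity for $j'$ shows that $|\lambda'-\varrho\lambda|\lessapprox\gamma B$. By \eqref{eq:ode} and \eqref{eq:regular}, also $|\xi'/\lambda'-\xi/\lambda|\lessapprox\gamma$. Therefore
\begin{equation}\label{eq:parallel}
|(\xi-\iota\xi')-(1-\iota\varrho)\xi|\lessapprox\gamma B\qquad\text{on }\mathcal I.
\end{equation}

The degree $l'$ of the partner is an unknown function of $l$. The next lemma holds whatever this function is.

\begin{lemma}\label{lem:trans}
Let $l_1,l_2\in\mathcal L(\kappa,a)$, with phases $\Phi_1,\Phi_2$ and parameters $\gamma_1,\gamma_2$. Put
\[
\Gamma_{12}=(\gamma_1+\gamma_2)|l_1-l_2|+\gamma_*\frac{|l_1-l_2|^2}{B}.
\]
Then the integral of $e^{\ii(\Phi_1-\Phi_2)}$ over any subinterval of $\mathcal I$ has modulus $\lessapprox(1+\Gamma_{12})^{-1/2}$.
\end{lemma}

\begin{proof}
Let $X=\xi_1-\xi_2$, $X'=\xi_1'-\xi_2'$ and $\Psi=X-\iota X'=\pm(\dot\Phi_1-\dot\Phi_2)$. The two indices share the potential $V_\kappa$, and their partners share $V_{\kappa'}$. Since $\dot\xi_i=-\dot V_\kappa/(2\xi_i)$, we obtain
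\[
\dot X=\alpha X,\qquad\dot X'=\alpha'X',\qquad\text{where}\quad
\alpha=\frac{\dot V_\kappa}{2\xi_1\xi_2},\quad\alpha'=\frac{\dot V_{\kappa'}}{2\xi_1'\xi_2'}.
\]
Consequently
\begin{equation}\label{eq:key}
\dot\Psi-\alpha'\Psi=(\alpha-\alpha')X.
\end{equation}

Put $\beta_i=-\dot\xi_i/\xi_i=\dot V_\kappa/(2\xi_i^2)$ and define $\beta_i'$ in the same way. Then $\alpha=\mathsf g(\beta_1,\beta_2)$ and $\alpha'=\mathsf g(\beta_1',\beta_2')$, where $\mathsf g(y_1,y_2)=\operatorname{sgn}(y_1)\sqrt{y_1y_2}$. In particular $|\alpha'|\lessapprox1$. For each of the two pairs,
\[
\beta-\beta'=\frac12\,\partial_\theta\log\frac{q_{j'}(\cos\theta)}{q_j(\cos\theta)}=-\frac{W\sin\theta}{2q_jq_{j'}}.
\]
Thus $|\beta_i-\beta_i'|\gtrapprox\gamma_i$. Because the type is fixed, $\beta_1-\beta_1'$ and $\beta_2-\beta_2'$ have the same sign.

We have $\xi_1\approx\xi_2$ and $\xi_1'\approx\xi_2'$. Hence the points $(\beta_1,\beta_2)$ and $(\beta_1',\beta_2')$ lie in a closed double cone $\tau^C\le y_1/y_2\le\tau^{-C}$. Each half of this cone is convex, and on it both partial derivatives of $\mathsf g$ are positive and $\approx1$. Integrate along the segment between the two points, or along two segments through the origin if they lie in opposite halves. This gives $|\alpha-\alpha'|\gtrapprox\gamma_1+\gamma_2$.

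Next, $|X|=|\lambda_1^2-\lambda_2^2|/(\xi_1+\xi_2)\ge|l_1-l_2|$. So \eqref{eq:key} implies
\[
(\gamma_1+\gamma_2)|l_1-l_2|\lessapprox|\Psi|+|\dot\Psi|.
\]
From \eqref{eq:parallel} we also get $\gamma_*|l_1-l_2|\lessapprox|\Psi|+(\gamma_1+\gamma_2)B$. Multiply this by $|l_1-l_2|/B\le1$ and use the previous bound. The result is $|\Psi|+|\dot\Psi|\gtrapprox\Gamma_{12}$ everywhere on $\mathcal I$.

The function $\dot\Psi$ is an algebraic function of $\tan(\theta/2)$ of bounded degree. Hence $\mathcal I$ splits into $O(1)$ intervals, on each of which $\Psi$ is monotone and either $|\Psi|\gtrapprox\Gamma_{12}$ or $|\dot\Psi|\gtrapprox\Gamma_{12}$ throughout. Van der Corput's lemma \cite[Chapter VIII, Proposition 2]{St} bounds the integral by $\lessapprox\Gamma_{12}^{-1}$ in the first case and by $\lessapprox\Gamma_{12}^{-1/2}$ in the second. Together with the trivial bound, this proves the lemma.
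\end{proof}

\subsection{Counting the Aliased Columns}

\begin{proof}[Proof of Theorem \ref{thm:alias}]
Let $R=|\mathcal L(\kappa,a)|\ge1$. By Lemma \ref{lem:res} there are unimodular numbers $c_l$ such that $F=\sum_{l\in\mathcal L(\kappa,a)}c_lb_le^{\ii\Phi_l}$ satisfies $\mathcal T_a(F)\gtrapprox R$. The amplitudes $b_l$ and $(\dot b_l+\ii b_l\dot\Phi_l)/B$ have $C^1$-norm $\lessapprox1$. Expanding $\|F\|_B^2$, integrating by parts and applying Lemma \ref{lem:trans}, we find
\[
R^2\lessapprox K_a\|F\|_B^2\lessapprox K_a\sum_{l_1,l_2}(1+\Gamma_{12})^{-1/2}.
\]
In particular $K_a\gtrapprox1$. Let $\gamma_{\min}$ be the least value of $\gamma$ on $\mathcal L(\kappa,a)$. We sum over $l_2$ in two ways. The first uses $\Gamma_{12}\ge(\gamma_{\min}+\gamma_*)|l_1-l_2|^2/B$. The second uses $\Gamma_{12}\ge\gamma_{\min}|l_1-l_2|$, which bounds a sum over $R$ distinct degrees by $O(\sqrt{R/\gamma_{\min}})$. We obtain
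\begin{equation}\label{eq:count}
\frac RB\lessapprox\frac{K_a}{\sqrt{1+(\gamma_{\min}+\gamma_*)B}}
\qquad\text{and}\qquad
\frac RB\lessapprox\frac{K_a^2}{\gamma_{\min}B}.
\end{equation}
Up to a constant, the fraction of all indices that are bad and of the chosen type is the sum over $a$ of the average of $R/B$ over $\kappa$. We distinguish three cases.

\emph{Small shifts.} Let $|a|\le\Lambda_0$. By \eqref{eq:high} and \eqref{eq:parallel}, $(\gamma_{\min}+\gamma_*)B\gtrapprox1/h$. The first bound in \eqref{eq:count} and Lemma \ref{lem:sieve} show that these shifts contribute
\[
\lessapprox h^{1/2}\sum_{|a|\le\Lambda_0}K_a\lessapprox Bh^{3/2}.
\]

The other shifts fall into $\lessapprox1$ ranges $|a|\asymp\Lambda$ with $\Lambda_0\le\Lambda\lesssim B$. In each range, $\sum K_a\lessapprox Bh(\Lambda h)^{D-1}$.

\emph{Large shifts on $\Sph$.} Here $\gamma_*B\ge\big||k|-|k+a|\big|=\min(|a|,|2k+a|)$. Averaging the first bound in \eqref{eq:count} over $k$ gives $\lessapprox K_a\Lambda^{-1/2}$. Each range contributes
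\[
\lessapprox Bh^2\Lambda^{1/2}\lesssim B^{3/2}h^2.
\]

\emph{Large shifts on $\SO$.} Write $\kappa_\pm=k\pm n$, and define $\kappa'_\pm$ and $a_\pm$ similarly. Since $q_j(\mp1)=\kappa_\pm^2/\lambda^2\ge\tau^2$, we have $\big||\kappa'_\pm|/\lambda'-|\kappa_\pm|/\lambda\big|\le\gamma/\tau$. Hence $\gamma_{\min}B^2\gtrapprox Y$, where
\[
Y=\big||\kappa'_+\kappa_-|-|\kappa'_-\kappa_+|\big|
=\min\Big(|a_+\kappa_--a_-\kappa_+|,\ \tfrac12\big|(2\kappa_++a_+)(2\kappa_-+a_-)-a_+a_-\big|\Big).
\]
Fix $a$ and $t>0$. The first expression in the minimum is at most $tB^2$ for a fraction $O(tB/\Lambda+1/B)$ of all $\kappa$. For the second expression the fraction is $O(t\log B+1/B)$, as one sees by fixing $\kappa_-$ and counting the values of $\kappa_+$. By \eqref{eq:count}, $R/B\lessapprox\min(1,K_a^2B/Y)$. Summing over dyadic values of $t$, its average over $\kappa$ is $\lessapprox K_a^2/\Lambda+1/B$. The last term can be dropped, since $K_a\gtrapprox1$ for every shift that occurs. As $K_a\lessapprox Bh$, each range contributes
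\[
\lessapprox(Bh)^2(\Lambda h)^2/\Lambda\lesssim B^3h^4.
\]

The three contributions are all $\lessapprox(B^{3/4}h)^{3/2}\le\tau^{3C_0/4}$. After summation over the types, the fraction of remaining bad indices is at most $\tau$, provided that $C_0$ is large enough.
\end{proof}

\section{Sparse Recovery Guarantees from the Covering Radius}\label{sec:rec}

We now turn Theorem \ref{thm:alias} into a guarantee for basis pursuit. Its hypothesis on the pattern can be checked without evaluating any basis function.

\begin{theorem}\label{thm:cover}
There are absolute constants $c_1,C_1>0$ such that the following holds. For each $B$, take any pattern on $\Sph$ or $\SO$ with covering radius at most $h$, where $B^{-1}\le h\le B^{-3/4}(\log B)^{-C_1}$. Let $x$ be a random signal of sparsity $s$.
\begin{enumerate}
\item[(a)] If $\log^2N\le s=o(N)$, $\epsilon_0=o(\sqrt s)$ and $s\log(N/s)\le c_1h^{-D}$, then \eqref{eq:BP} succeeds.
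\item[(b)] There is a set $J$ of at least $(1-\log^{-2}N)N$ indices, depending only on $B$ and the pattern, with the following property. If $s\log N\le c_1h^{-D}$, then w.h.p.\ $x_J$ is the unique solution of \eqref{eq:BP} with $\epsilon_0=0$ for the samples of $f_{x_J}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Equiangular product grids with comparable steps and all quasi-uniform families, such as the spiral, Fibonacci and icosahedral points \cite{HMS}, have covering radius $O(m^{-1/D})$. For them, part (a) applies once $m$ exceeds a constant multiple of $s\log(N/s)+N^{3/4}\log^{C}N$. The vanishing error in (a) cannot be replaced by exact recovery. For the grid of Remark \ref{rem:twin}, the support contains a column with a twin w.h.p.\ as soon as $sh\to\infty$.
\end{remark}

The following proposition allows for such exceptional columns. It keeps the sharp constant, which is needed in Section \ref{sec:phase}.

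\begin{proposition}\label{prop:succ}
Let $\log^2N\le s=o(N)$, $\rho=s/N$ and $L=\log(1/\rho)$. Let $A$ be a matrix with $N$ columns, and put $G=A^*A$ and $b_j=\rho L\|(G-I)e_j\|_2^2$. Assume the following, with constants $C$ and $0<\beta<1$.
\begin{enumerate}
\item[(i)] There is a set $J$ of $(1-o(1))N$ indices such that $|(G-I)_{ij}|\le\log^{-2}N$ for $i\in J$ and all $j$.
\item[(ii)] We have $b_j\le C$ for all $j$, and $b_j\le\beta^2$ outside a set $E$ of at most $s$ indices.
\end{enumerate}
Let $x$ be a random signal of sparsity $s$ and let $\epsilon_0=o(\sqrt s)$. Then w.h.p.\ $\|z-x\|_1=o(s)$, uniformly over all $z$ with $\|z\|_1\le\|x\|_1$ and $\|A(z-x)\|_2\le2\epsilon_0$.
\end{proposition}

\begin{proof}
Let $T=S\cap J$ and $U=T\cup E$, and let $M$ consist of the rows of $G-I$ indexed by $T$. W.h.p.\ we have $|T|\sim s$, $\|x\|_1\sim s$, $\|x\|_2^2\lesssim s$ and $\|x_{S\setminus T}\|_1=o(s)$. The quantity $L\|Me_j\|_2^2$ has mean at most $b_j$ and is a sum of independent terms in $[0,\log^{-3}N]$. By Bernstein's inequality, w.h.p.
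\begin{equation}\label{eq:cols}
L\|Me_j\|_2^2\le b_j+O(1/\log N)\qquad\text{for all }j.
\end{equation}
We condition on a support and magnitudes with these properties. Only the phases $\omega=(\omega_i)_{i\in T}$ matter from now on.

We use Maurey's method in the following form. Given $u\in\C^N$ and an integer $k\ge1$, average $k$ independent copies of $\|u\|_1(u_j/|u_j|)e_j$, where $j$ is drawn with probability $|u_j|/\|u\|_1$. The result $\tilde u$ is $k$-sparse and satisfies
\begin{equation}\label{eq:maurey}
\E\tilde u=u,\qquad\E\|M(u-\tilde u)\|_2^2\le\frac{\|u\|_1^2}{k}\max_{u_j\ne0}\|Me_j\|_2^2.
\end{equation}
Call a family of subspaces of $\C^T$ \emph{small} if it does not depend on $\omega$ or $z$ and has $e^{o(s)}$ members, each of dimension $o(s)$.

\emph{Step 1: a decomposition of the error.} Let $v=z-x$. Then $\|v\|_1\le3s$ and $v_T=-Mv+A_T^*Av$. By \eqref{eq:cols}, $\|G_{TT}-I\|_F^2\lesssim s/L$, so $G_{TT}$ has $o(s)$ eigenvalues above $2$. The vector $A_T^*Av$ is within $\sqrt2\|Av\|_2=o(\sqrt s)$ of the span of the corresponding eigenvectors. By \eqref{eq:maurey}, $Mv_U$ is within $o(\sqrt s)$ of the span of $\lceil s/\sqrt L\rceil$ columns of $M$ indexed by $U$. Since $|U|\le3s$, there are $e^{o(s)}$ choices for these columns. Hence there is a small family $\mathcal V$ such that
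\begin{equation}\label{eq:decomp}
v_T=-Mv_{U^c}+w+e,\qquad w\in V\in\mathcal V,\qquad\|e\|_2=o(\sqrt s).
\end{equation}

\emph{Step 2: the error outside $T$.} Fix a large integer $Q$. Let $v_1^*\ge v_2^*\ge\dots$ be the moduli of the entries of $v_T$. With $k$ and $k'$ running over powers of two,
\[
\sum_k\sqrt k\Big(\sum_{i>k}(v_i^*)^2\Big)^{1/2}\le\sum_k\sum_{k'\ge k}\sqrt{kk'}\,v_{k'}^*\lesssim\|v\|_1.
\]
So there is a power of two $k\in[4^{-Q}s,2^{-Q}s]$ with the following property. If $T_1$ indexes the $k$ largest entries of $v_T$ and $g=v_{T\setminus T_1}$, then $\sqrt k\|g\|_2\lesssim s/Q$.

Put $k_1=\lceil Q^{3/2}k/L\rceil$. Consider all subspaces of $\C^T$ spanned by a member of $\mathcal V$, any $k$ coordinate vectors and any $k_1$ columns of $M$. They have dimension at most $2k$. Since $s/L\to\infty$ and $\log(eN/k_1)\sim L$, the logarithm of their number is at most $Q^{3/2}k+O(Qk)$. For $t\in\C$ we have $\E e^{\re(\overline{\omega_i}t)}\le e^{|t|^2/4}$. Hence $\Prob(\re\langle\omega,y\rangle>t)\le e^{-t^2}$ for every unit vector $y$ and $t>0$. A union bound over $1/Q$-nets of the unit spheres shows that w.h.p.
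\begin{equation}\label{eq:sub}
|\langle\omega,y\rangle|\le\big(1+O(Q^{-1/2})\big)\,Q^{3/4}\sqrt k\,\|y\|_2
\end{equation}
for all $y$ in all these subspaces, and for each of the finitely many possible $k$.

Apply \eqref{eq:maurey} to $u=v_{U^c}$ with $k_1$ terms. The vector $y=-M\tilde u+w-v_{T_1}$ satisfies \eqref{eq:sub}. By \eqref{eq:decomp} its mean is $g-e$. By \eqref{eq:cols} and (ii),
\[
\E\|y\|_2\le\|g\|_2+\|e\|_2+\frac{(\beta+o(1))\|v_{T^c}\|_1}{Q^{3/4}\sqrt k}.
\]
Averaging \eqref{eq:sub} over $\tilde u$ therefore gives
\begin{equation}\label{eq:linear}
|\langle\omega,g\rangle|\le\beta\|v_{T^c}\|_1+O(Q^{-1/4}s).
\end{equation}

For $i\in T$ define the $2$-Lipschitz function
\begin{equation}\label{eq:theta}
\Theta_i(t)=|x_i+t|-|x_i|-\re(\overline{\omega_i}t)\ \ge\ \frac{(\im\overline{\omega_i}t)^2}{2(r_i+|t|)}.
\end{equation}
The assumption $\|z\|_1\le\|x\|_1$ implies
\[
\|v_{T^c}\|_1+\sum_{i\in T\setminus T_1}\Theta_i(v_i)\le|\langle\omega,g\rangle|+2\|x_{S\setminus T}\|_1+\|x_{T_1}\|_1.
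\]
Here $\|x_{T_1}\|_1\le\sqrt k\|x\|_2\lesssim2^{-Q/2}s$. Insert \eqref{eq:linear}. Since $\beta<1$, $|T_1|\le2^{-Q}s$ and $Q$ is arbitrary, w.h.p.
\begin{equation}\label{eq:step2}
\|v_{T^c}\|_1+\sum_{i\in T}\min(1,\Theta_i(v_i))\le\delta s
\end{equation}
for a deterministic sequence $\delta\to0$.

\emph{Step 3: the error on $T$.} Apply \eqref{eq:maurey} to $v_{U^c}$ again, now with $\lceil\delta s/L\rceil$ terms. By \eqref{eq:step2} the squared error is $O(\delta s)$, and there are $e^{o(s)}$ possible supports. With \eqref{eq:decomp}, this shows that $\|v_T-y\|_2=o(\sqrt s)$ for some $y$ in a member of a small family. In particular, $\sum_{i\in T}\min(1,\Theta_i(y_i))=o(s)$.

Fix $Q$ again. Call $i$ \emph{aligned} if $y_i\ne0$ and $|\im\overline{\omega_i}y_i|\le|y_i|/Q$. Record the position of each $y_i$ relative to $Q$ equally spaced lines through the origin of $\C$. An arrangement of $Q|T|$ hyperplanes in a real space of dimension $o(s)$ has $e^{o(s)}$ faces, so only $e^{o(s)}$ records occur in the family. For a given record, $i$ can be aligned only if $\omega_i$ falls in a fixed set of probability $O(1/Q)$. By Hoeffding's inequality and a union bound, w.h.p.\ every such $y$ has $O(s/Q)$ aligned indices.

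Also, only $O(s/Q)$ indices have $r_i>Q$. For any other index with $|y_i|\ge1/Q$, \eqref{eq:theta} gives $\Theta_i(y_i)\ge Q^{-5}/4$, so there are $o(s)$ of them. As $Q$ is arbitrary, $\sum_{i\in T}\min(1,|y_i|)=o(s)$, and the same holds with $v$ in place of $y$.

Finally, $|v_i|\le|z_i|-|x_i|+2\min(|v_i|,|x_i|)$ for every $i$. Summing and applying the Cauchy--Schwarz inequality gives
\[
\|v\|_1\le2\|x_{S\setminus T}\|_1+2\sum_{i\in T}(1+r_i)\min(1,|v_i|)=o(s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
Use the Voronoi weights and take $J$ from Theorem \ref{thm:alias} with $\epsilon=\log^{-2}N$. This is allowed if $C_1$ is large. In case (a), \eqref{eq:row} gives $b_j\lesssim sLh^D\le c_1$, so Proposition \ref{prop:succ} applies with $E=\emptyset$ if $c_1$ is small.

For (b) we follow the argument of \cite{Tr1,Tr2}. Let $T$ and $M$ be as above, let $H$ be the off-diagonal part of $G_{JJ}$, and put $q=2\log N$. The bound for random principal submatrices in \cite[Theorem 1.1]{Tr2} gives
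\[
(\E\|H_{TT}\|^q)^{1/q}\lesssim q\max_{i,j}|H_{ij}|+\sqrt{\rho q}\,\max_j\|He_j\|_2+\rho\|H\|.
\]
By \eqref{eq:row} and Lemma \ref{lem:basic}(a), the right side is $O(\sqrt{c_1})+o(1)$. Hence $\|G_{TT}-I\|\le1/2$ w.h.p. As in \eqref{eq:cols}, w.h.p.\ also $\|Me_j\|_2^2\lesssim c_1/\log N$ for all $j$. If $c_1$ is small, Hoeffding's inequality then gives $|\langle\omega,G_{TT}^{-1}Me_j\rangle|<1$ for all $j\notin T$ w.h.p. Together with the injectivity of $A_T$, this is the dual certificate condition under which $x_J$ is the unique minimizer of $\|z\|_1$ subject to $Az=Ax_J$ \cite[Section 4.4]{FR}.
\end{proof}

\section{The Phase Transition of Evenly Spread Patterns}\label{sec:phase}

The constant $c_1$ allows for patterns of non-uniform density. When the density is uniform, the threshold can be located exactly.

\begin{definition}
A sequence of patterns with $m\to\infty$ points is \emph{evenly spread} if the points are $cm^{-1/D}$-separated for a fixed $c>0$, and the equal weights $w_p=1/m$ make it a weighted pattern of mesh $m^{-1/D+o(1)}$.
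\end{definition}

The HEALPix and zonal equal-area points are separated and come with equal-area cells of diameter $O(m^{-1/2})$, so they are evenly spread \cite{HMS}. On $\SO$ one can take the centers of the inscribed balls of the partitions in \cite{GL}.

The Fibonacci points are separated as well \cite{HMS}. Their values of $\cos\theta$ are equispaced, so any $m'$ consecutive points occupy a zone of measure $m'/m$. The azimuths of these points have discrepancy $O(\log m/m')$. Use zones of width $\asymp\sqrt{\log m/m}$, cut each into $m'$ equal sectors, and match sectors and points in the order of the azimuth. This gives mesh $O(\sqrt{\log m/m})$, so the Fibonacci points are evenly spread.

\begin{theorem}\label{thm:phase}
Fix $\eta\in(0,1)$. Consider any evenly spread sequence of patterns on $\Sph$ or $\SO$ with $N^{3/4+\eta}\le m=o(N)$, and a random signal of sparsity $\log^2N\le s=o(N)$.
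\begin{enumerate}
\item[(a)] If $m\ge(1+\eta)s\log(N/s)$ and $\epsilon_0=o(\sqrt s)$, then \eqref{eq:BP} succeeds.
\item[(b)] If $m\le(1-\eta)s\log(N/s)$ and $\epsilon_0=0$, there is a constant $c>0$ such that w.h.p.\ every solution of \eqref{eq:BP} satisfies $\|x^\#-x\|_1\ge c\|x\|_1$.
\end{enumerate}
\end{theorem}

Put $K=N/m\to\infty$. The mesh satisfies $1/B\le h\le B^{-3/4-\eta/2}$ for large $B$. By Lemma \ref{lem:basic}(e) and Theorem \ref{thm:alias}, there are $c>0$ and a set $J$ such that
\begin{equation}\label{eq:even}
\|K^{-1}AA^*-I\|\lesssim K^{-c},\qquad|J^c|\le N^{1-c},\qquad\max_{j\in J}\max_i|(G-I)_{ji}|\le N^{-c}.
\end{equation}
Part (b) rests on the following special case, which is proved in Appendix \ref{app:fail}. Let
\[
\mathcal F(x)=\min\{\|z\|_1:Az=Ax\}.
\]
This is a seminorm bounded by $\|x\|_1$.

\begin{proposition}\label{prop:fail}
For the patterns of Theorem \ref{thm:phase}, let $x$ be a random signal with all magnitudes equal to one and with density $\rho=(1+\eta/2)/(K\log K)$. Then $\E\mathcal F(x)\le(1-c)\rho N$ for some $c>0$ and all large $B$.
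\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
(a) Let $L=\log(N/s)$ and choose $\beta<1$ with $\beta^2>1/(1+\eta)$. By \eqref{eq:row} and \eqref{eq:even},
\[
b_j\le(1+o(1))\frac{sL}{m}G_{jj}+o(1),
\]
which is bounded by Lemma \ref{lem:basic}(b). If $sL/m$ is below a small constant, Proposition \ref{prop:succ} applies with $E=\emptyset$. Otherwise $s\gtrsim m/\log N$, and we take $E=\{j:G_{jj}>1+1/\log N\}$. By Lemma \ref{lem:basic}(d) and $h\le m^{-1/3+o(1)}$, we have $|E|\lesssim Nh\log^3N=o(N^{3/4})$. So $|E|\le s$, and the proposition applies again.

(b) The function $\rho\log(1/\rho)$ is increasing near zero, so the assumption implies $\rho\ge(1+\eta)/(K\log K)$ for large $B$. Choose $t>0$ with $(1+\eta)\Prob(r_j>t)\ge1+\eta/2$. Let $x^1_j=\omega_j$ if $|x_j|>t$, and $x_j^1=0$ otherwise. The density $\rho_1\asymp\rho$ of this signal is at least the density $\rho_0$ of Proposition \ref{prop:fail}. Keep each entry of $x^1$ independently with probability $\rho_0/\rho_1$ to obtain $x^0$. Then $x^1=(\rho_1/\rho_0)\E[x^0\mid x]$, and Jensen's inequality gives $\E\mathcal F(x^1)\le(1-c)\rho_1N$. Therefore
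\[
\E\mathcal F(x)\le\E\|x-tx^1\|_1+t\,\E\mathcal F(x^1)\le s-ct\rho_1N.
\]
By the Efron--Stein inequality, $\mathcal F(x)$ has variance $O(s)$. Since $\|x\|_1\sim s$ w.h.p., we conclude that $\|x^\#-x\|_1\ge\|x\|_1-\mathcal F(x)\gtrsim s$ w.h.p.
\end{proof}

\section{Conclusion and Future Works}

Does a deterministic pattern on the sphere or the rotation group have to be designed for compressed sensing? For random sparse signals, vanishing relative error and somewhat more than $N^{3/4}$ samples, it does not. A small covering radius already confines aliasing to a vanishing fraction of the basis functions, and all evenly spread patterns share the Gaussian threshold to leading order. In this regime a pattern can be chosen for the convenience of the measurement device. Coherence minimization remains relevant for exact recovery of all coefficients and for small bandwidths.

Two questions are left open. The first is how far the exponent $3/4$ in Theorem \ref{thm:alias} can be lowered. The proof treats each pair of orders separately and uses no cancellation between different orders. The second is the phase transition at a fixed ratio $m/N$. Theorem \ref{thm:alias} still applies there, but the sensing matrix need not be close to a tight frame, and the local arrangement of the points may affect the threshold.

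\appendix

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}

\emph{Parts (a) and (e).} Let $g$ be smooth on $[0,\infty)$, equal to one on $[0,1/2]$ and supported in $[0,2]$. Put $\mathcal K_g(t,t')=\sum_jg(l/B)\psi_j(t)\overline{\psi_j(t')}$, where the sum runs over all degrees. By the addition theorem this is a smoothed Jacobi kernel, with parameters $(0,0)$ on $\Sph$ and $(\frac12,-\frac12)$ on $\SO$. The localization estimate for such kernels \cite[Section 2.6]{DX} states that, for an absolute integer $r$,
\[
|\mathcal K_g(t,t')|\lesssim\|g\|_{C^r}\,N\,(1+B\operatorname{dist}(t,t'))^{-D-1}.
\]
For $0<\delta\le1/2$, choose such functions $g_-\le1_{[0,1)}\le g_+$ with values in $[0,1]$ that agree outside $[1-\delta,1+\delta]$ and have $C^r$-norm $O(\delta^{-r})$. In the positive semidefinite order, $AA^*$ lies between the two matrices with entries $\sqrt{w_pw_{p'}}\,\mathcal K_{g_\pm}(t_p,t_{p'})$.

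A ball of radius $R\ge h$ has $\mu$-measure $O(R^D)$. With $\delta=1/2$, Schur's test gives
\[
\|A\|^2\le\sup_t\int|\mathcal K_{g_+}(t,t')|\dd\mu(t')\lesssim Nh^D.
\]
In case (e), the diagonal entries of the two matrices are $(N/m)(1+O(\delta+1/B))$. Their off-diagonal absolute row sums are $\lesssim(N/m)\delta^{-r}(Bh_0)^{-D-1}$. Take $\delta=\frac12(Bh_0)^{-1/r}$.

\emph{Part (b).} The inequality $\sin\theta\;\mathrm d_l^{k,n}(\cos\theta)^2\lesssim(2l+1)^{-1/2}$ of \cite[Theorem 1.1]{HS} gives $u_j^2\lesssim B^{1/2}$. The coefficient of $u_j$ in \eqref{eq:ode} is a rational function of $\cos\theta$ of bounded degree. So $(0,\pi)$ splits into $O(1)$ intervals on which it is monotone and of constant sign.

Where it is negative, $u_j^2$ is convex. Where it is positive, $|u_j|$ is concave between consecutive zeros, and the successive maxima of $|u_j|$ are monotone by Sonin's theorem \cite[Section 7.31]{Sz}. Replace $u_j^2$ by its maximum on each complete arch between two zeros in such an interval. This gives a majorant $H\ge u_j^2$ with $\int H\le3$ and total variation $O(B^{1/2})$. Hence
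\[
\int_0^\pi\sup_{|\theta'-\theta|\le h}u_j(\theta')^2\dd\theta\lesssim1+hB^{1/2}\lesssim1.
\]
Up to a constant, this bounds the contribution to $G_{jj}$ of the points with $\sin\theta_p\ge2h$. The other points have total weight $O(h^2)$ and contribute $O(Bh^2)=O(1)$.

\emph{Parts (c) and (d).} Let $P_r$ be the Legendre polynomial of degree $r$. The 3j expansion of a product (\cite[Chapter 4]{Ed}, \cite[Proposition 1]{BBM}) gives
\[
|\psi_j|^2=(2l+1)\sum_{r=0}^{2l}E_r(k)E_r(n)P_r(\cos\theta),\qquad
E_r(k)=(-1)^{l-k}\sqrt{2r+1}\begin{pmatrix}l&l&r\\k&-k&0\end{pmatrix}.
\]
For each $l$, the vectors $E_0,\dots,E_{2l}$ are orthonormal in $\R^{2l+1}$. Let $\sigma$ be a real measure on $\mathcal M$ and $c_r=\int P_r(\cos\theta)\dd\sigma$. The sum of $(\int|\psi_j|^2\dd\sigma)^2$ over the orders of degree $l$ equals $(2l+1)^2\sum_{r\le2l}c_r^2$ on $\SO$ and $(2l+1)^2\sum_{r\le2l}E_r(0)^2c_r^2$ on $\Sph$. The value $E_r(0)$ vanishes for odd $r$. For $r=2i$, its closed form gives
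\[
E_r(0)^2=\frac{4i+1}{2l+2i+1}\binom{2i}{i}^2\binom{2l-2i}{l-i}\binom{2l+2i}{l+i}^{-1}\lesssim\frac1{\sqrt{(l+1)(l-i+1)}}.
\]
Summing over $l<B$, we obtain on both manifolds
\begin{equation}\label{eq:3j}
\sum_j\Big(\int|\psi_j|^2\dd\sigma\Big)^2\lesssim N\sum_{r<2B}c_r^2.
\end{equation}

If $\sigma$ is a point mass, the bound $P_r(\cos\theta)^2\le\min(1,1/(r\sin\theta))$ yields $\sum_j|\psi_j|^4\lesssim N\min(B,\log B/\sin\theta)$. Integrate this against $\mu+\nu$, treating the points with $\sin\theta_p<2h$ as in part (b). This proves (c).

For (d), take $\sigma=\mu-\nu$, so that $c_0=0$. For a power of two $\Lambda<2B$, let
\[
F=\sum_{\Lambda\le r<2\Lambda}c_rP_r(\cos\theta),\qquad Y=\sum_{\Lambda\le r<2\Lambda}c_r^2=\int F\dd\sigma.
\]
In $L^2(\nu)$ we have $\|F\|_2^2\asymp Y/\Lambda$ and $\|\dot F\|_2\lesssim\Lambda\|F\|_2$. Also $\|F\|_\infty\le(\Lambda Y)^{1/2}$. The squared oscillation of $F$ on $[\theta-h,\theta+h]$ is
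\[
\lesssim\int_{\theta-h}^{\theta+h}\big(\Lambda F^2+\Lambda^{-1}\dot F^2\big).
\]
This follows from the Cauchy--Schwarz inequality if $\Lambda h\le1$, and from Sobolev's inequality on subintervals of length $1/\Lambda$ otherwise. Thus the integral of the oscillation over $\{\sin\theta\ge2h\}$ with respect to $\nu$ is $\lesssim(\Lambda h)^{1/2}\|F\|_2\lesssim(hY)^{1/2}$. The rest of $\mathcal M$ contributes $\lesssim h^2(\Lambda Y)^{1/2}\lesssim(hY)^{1/2}$. Hence $Y\lesssim h$. Summing over $\Lambda$ and using \eqref{eq:3j} proves (d).\qed

\section{Proof of Proposition \ref{prop:fail}}\label{app:fail}

We construct a vector with the same samples as $x$ and a smaller $\ell_1$-norm. It is concentrated on the columns whose accidental correlation with the data is slightly larger than one.

Put $L=\log K$ and $\sigma^2=\rho K=(1+\eta/2)/L$. The symbol $\zeta$ denotes a quantity of size $O(K^{-c})$, where $c>0$ may change from line to line. It absorbs powers of $L$. Let $M=G-I$ and $Z=Mx$. By \eqref{eq:even} and Lemma \ref{lem:basic}(b), $\|M\|=O(K)$ and all rows and columns of $M$ have squared norm $O(K)$. Moreover, $(G^2)_{jj'}=K(G_{jj'}+O(\zeta))$. The covariance matrix $\Sigma=\E ZZ^*=\rho M^2$ therefore satisfies
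\begin{equation}\label{eq:cov}
\Sigma_{jj'}=\sigma^2I_{jj'}+O(\zeta)\quad(j,j'\in J),\qquad\|\Sigma\|_F^2\lesssim NK.
\end{equation}

\emph{Step 1: exponential moments.} Identify the values of $x_i$ and $Z_j$ with vectors in $\R^2$, and each $M_{ji}$ with a real $2\times2$ matrix. For $\alpha\in\C^2$ and $y\in\R^2$, use the bilinear dot product to define
\[
\mathcal E_\alpha(y)=\exp(\alpha\cdot y-\sigma^2\alpha\cdot\alpha/4),\qquad\mathcal R_\alpha(y)=\mathcal E_\alpha(y)-\alpha\cdot y.
\]
Covariances below are bilinear, and conjugation amounts to replacing $\alpha$ by $\overline\alpha$. We claim that, uniformly for $|\alpha|,|\alpha'|\le2L^2$,
\begin{equation}\label{eq:claim}
\E\,\mathcal E_\alpha(Z_j)=1+O(\zeta)\quad(j\in J),\qquad
\sum_{\substack{j,j'\in J\\j\ne j'}}\big|\Cov\big(\mathcal R_\alpha(Z_j),\mathcal R_{\alpha'}(Z_{j'})\big)\big|^2\le\zeta NK.
\end{equation}

For $|a|\le1$ we have $\log\E e^{a\cdot x_i}=\rho\,a\cdot a/4+H(a)$, where $H$ is analytic and $H(a)=O(\rho|a|^4)$. Also $\alpha\cdot Z_j=\sum_ia_{ji}\cdot x_i$ with $a_{ji}=M_{ji}^\top\alpha$, and $|a_{ji}|\le\zeta$ for $j\in J$. With \eqref{eq:cov}, this gives the first claim.

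For the second, put $a'_{j'i}=M_{j'i}^\top\alpha'$. By independence,
\[
\Cov\big(\mathcal E_\alpha(Z_j),\mathcal E_{\alpha'}(Z_{j'})\big)=(1+O(\zeta))\big(e^{b_{jj'}+d_{jj'}}-1\big).
\]
Here $b_{jj'}=\E(\alpha\cdot Z_j)(\alpha'\cdot Z_{j'})=O(L^4|\Sigma_{jj'}|)$, and Taylor's formula gives
\begin{align*}
d_{jj'}&=\sum_i\big[H(a_{ji}+a'_{j'i})-H(a_{ji})-H(a'_{j'i})\big]\\
&=\sum_i\nabla H(a_{ji})\cdot a'_{j'i}+\sum_ia_{ji}\cdot\nabla H(a'_{j'i})+O\Big(\rho L^8\sum_i|M_{ji}|^2|M_{j'i}|^2\Big).
\end{align*}
Each of the three terms is $O(\zeta)$. For fixed $j$, the first term is the dot product of $\alpha'$ with entry $j'$ of $M$ applied to the vector $(\nabla H(a_{ji}))_i$. This vector has squared norm at most $\zeta\rho^2K$. The sum of squares over $j'$ is thus at most $\zeta\rho^2K^3\le\zeta K$. The second term is symmetric to the first. The third has sum $O(L^8K)$ over $j'$, so its sum of squares is also at most $\zeta K$. Hence $\sum|d_{jj'}|^2\le\zeta NK$.

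For $j\ne j'$, the covariance above is $b_{jj'}+O(\zeta|b_{jj'}|+|d_{jj'}|)$. By \eqref{eq:cov}, the squares of these error terms sum to at most $\zeta NK$. Finally, Cauchy's formula gives
\[
\mathcal R_\alpha=\mathcal E_\alpha-\frac1{2\pi}\int_0^{2\pi}e^{-\ii t}\,\mathcal E_{e^{\ii t}\alpha}\dd t.
\]
This combination annihilates $b_{jj'}$, which is linear in $\alpha$. This proves \eqref{eq:claim}.

\emph{Step 2: the competing vector.} Fix $\lambda>1$ and $\vartheta\in(0,1)$ with $\lambda^2<(1-\vartheta)(1+\eta/2)$. For a unit vector $\omega\in\R^2$ let $\alpha=\alpha_0+\ii\xi$, where $\alpha_0=2\lambda\omega/\sigma^2$ and $\xi$ is a centered Gaussian vector in $\R^2$ with covariance $2(1-\vartheta)\sigma^{-2}I$. A Gaussian integral gives
\[
0<\E_\xi\,\mathcal E_\alpha(y)=\frac1\vartheta\exp\Big(\frac{|y|^2}{\sigma^2}-\frac{|y-\lambda\omega|^2}{\vartheta\sigma^2}\Big)
\le\frac1\vartheta\exp\Big(\frac{\lambda^2}{(1-\vartheta)\sigma^2}\Big)\le\zeta K.
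\]
Let $g_\omega(y)$ be the same average with $\xi$ conditioned on $|\xi|\le L^2$. It is real. It equals $1+O(e^{-cL^3})$ times the positive function above, plus an error $O(e^{-cL^3})\mathcal E_{\alpha_0}(y)$. For $j\in J$, \eqref{eq:claim} gives $\E g_\omega(Z_j)=1+O(\zeta)$ and $\E\,\mathcal E_{\alpha_0}(Z_j)^2=e^{O(L)}$. It follows that
\begin{equation}\label{eq:g}
\E|g_\omega(Z_j)|=1+o(1),\qquad\E\,g_\omega(Z_j)^2\le\zeta K.
\end{equation}
With $\omega$ uniform on the unit circle, define
\[
u_j=\frac{\sigma^2}{\lambda}\,\E_\omega[\omega\,g_\omega(Z_j)]\quad(j\in J),\qquad u_j=Z_j\quad(j\notin J).
\]
By \eqref{eq:g} and $|J^c|\le\zeta N$, we have $\E\|u/K\|_1\le(1/\lambda+o(1))\rho N$.

\emph{Step 3: the residual.} Let $v=u-Z$. Since $(\sigma^2/\lambda)\E_\omega[\omega\,(\alpha_0\cdot y)]=y$, each $v_j$ with $j\in J$ is $\sigma^2/\lambda$ times the average of $\omega\,\mathcal R_\alpha(Z_j)$ over $\omega$ and the conditioned $\xi$. It has mean zero, because the distribution of $Z_j$ is rotation invariant. Use \eqref{eq:g} for the diagonal terms, and \eqref{eq:claim} with the Cauchy--Schwarz inequality for the others. Since $\|G\|_F^2\lesssim NK$,
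\[
\E\|Av\|_2^2=\sum_{j,j'\in J}G_{jj'}\,\E\,\overline{v_j}v_{j'}\le\zeta NK+\|G\|_F(\zeta NK)^{1/2}\le\zeta NK.
\]
Now $Au=(AA^*-I)Ax+Av$ and $\E\|Ax\|_2^2\lesssim\rho N\le m$. By \eqref{eq:even}, the residual $e=Ax-Au/K$ satisfies $\E\|e\|_2^2\le\zeta m$. The vector $z=u/K+A^*(AA^*)^{-1}e$ has $Az=Ax$, and
\[
\E\|z\|_1\le\Big(\frac1\lambda+o(1)\Big)\rho N+2\sqrt{N/K}\;\E\|e\|_2\le\Big(\frac1\lambda+o(1)\Big)\rho N+\zeta m.
\]
Since $\rho N\asymp m/L$ and $\lambda>1$, the proposition follows.\qed

\begin{thebibliography}{99}

\bibitem{BBM} A.~Bangun, A.~Behboodi, and R.~Mathar, ``Sensing matrix design and sparse recovery on the sphere and the rotation group,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020. arXiv:1904.11596.

\bibitem{BBM2} A.~Bangun, A.~Behboodi, and R.~Mathar, ``Tight bounds on the mutual coherence of sensing matrices for Wigner D-functions on regular grids,'' arXiv:2010.02344.

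\bibitem{BC} A.~Bangun and C.~Culotta-L\'opez, ``Optimizing sensing matrices for spherical near-field antenna measurements,'' arXiv:2206.02181.

\bibitem{BDWZ} N.~Burq, S.~Dyatlov, R.~Ward, and M.~Zworski, ``Weighted eigenfunction estimates with applications to compressed sensing,'' \emph{SIAM J. Math. Anal.}, vol.~44, 2012.

\bibitem{CP} E.~J. Cand\`es and Y.~Plan, ``Near-ideal model selection by $\ell_1$ minimization,'' \emph{Ann. Statist.}, vol.~37, 2009.

\bibitem{DX} F.~Dai and Y.~Xu, \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.

\bibitem{DT} D.~L. Donoho and J.~Tanner, ``Counting faces of randomly projected polytopes when the projection radically lowers dimension,'' \emph{J. Amer. Math. Soc.}, vol.~22, 2009.

\bibitem{DSL} R.~Dudeja, S.~Sen, and Y.~M. Lu, ``Spectral universality in regularized linear regression with nearly deterministic sensing matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.

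\bibitem{Ed} A.~R. Edmonds, \emph{Angular Momentum in Quantum Mechanics}. Princeton University Press, 1957.

\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{GL} G.~Gigante and P.~Leopardi, ``Diameter bounded equal measure partitions of Ahlfors regular metric measure spaces,'' \emph{Discrete Comput. Geom.}, vol.~57, 2017.

\bibitem{HS} U.~Haagerup and H.~Schlichtkrull, ``Inequalities for Jacobi polynomials,'' \emph{Ramanujan J.}, vol.~33, 2014.

\bibitem{HMS} D.~P. Hardin, T.~Michaels, and E.~B. Saff, ``A comparison of popular point configurations on $\mathbb S^2$,'' arXiv:1607.04590.

\bibitem{MAYB} A.~Maleki, L.~Anitori, Z.~Yang, and R.~Baraniuk, ``Asymptotic analysis of complex LASSO via complex approximate message passing (CAMP),'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013. arXiv:1108.0477.

\bibitem{MJGD} H.~Monajemi, S.~Jafarpour, M.~Gavish, Stat 330/CME 362 Collaboration, and D.~L. Donoho, ``Deterministic matrices matching the compressed sensing phase transitions of Gaussian random matrices,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~110, 2013.

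\bibitem{Mo} H.~L. Montgomery, \emph{Topics in Multiplicative Number Theory}, Lecture Notes in Mathematics 227. Springer, 1971.

\bibitem{Ol} R.~I. Oliveira, ``The lower tail of random quadratic forms with applications to ordinary least squares,'' \emph{Probab. Theory Related Fields}, vol.~166, 2016. Extended version: arXiv:1312.2903.

\bibitem{Proj} ``A projection criterion for Gaussian phase transitions in basis pursuit,'' preprint, arXiv:2612.44452.

\bibitem{RW} H.~Rauhut and R.~Ward, ``Sparse recovery for spherical harmonic expansions,'' arXiv:1102.4097.

\bibitem{SZ} C.~D. Sogge and S.~Zelditch, ``Concerning the $L^4$ norms of typical eigenfunctions on compact surfaces,'' arXiv:1011.0215.

\bibitem{St} E.~M. Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.

\bibitem{Sz} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th~ed. American Mathematical Society, 1975.

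\bibitem{Tr1} J.~A. Tropp, ``On the conditioning of random subdictionaries,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~25, 2008.

\bibitem{Tr2} J.~A. Tropp, ``Norms of random submatrices and sparse approximation,'' \emph{C. R. Math. Acad. Sci. Paris}, vol.~346, 2008.

\bibitem{VYW} M.~A. Valdez, A.~J. Yuffa, and M.~B. Wakin, ``On grid compressive sampling for spherical field measurements in acoustics,'' arXiv:2206.11311.

\end{thebibliography}

\end{document}
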